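\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\title{Peak Inputs in Distance-Based Funnel Formation Control\\ of Higher-Order Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the inputs of distance-based funnel formation control grow with the number $m$ of agents. The agents are $r$-fold integrators, $r\ge2$, in dimension at least two. They are coupled along a tree with unit desired distances and constant funnels that allow squared-distance errors of at most $1/2$. They start at rest without formation error and follow a smooth leader of speed at most one. For the controller of Schaa, Charitidou, Dimarogonas and Berger on a path with identical funnels, we prove that every tuning whose velocity tolerance is below a small constant has worst-case input at least of order $m^{r-1/2}$. If such a tuning is fixed independently of $m$, the order is at least $m^{r-1/12}$. The first bound extends to a class of barrier functions and to arbitrary continuous inner loops. Its exponent is sharp: with a sufficiently stiff barrier and a sufficiently accurate inner loop, the worst-case input has exact order $m^{r-1/2}$ on every tree. The growth is caused by buckling. If each agent reacts only to its parent, the same kind of $m$-dependent tuning yields an input bound independent of $m$.
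\end{abstract}

\section{Introduction}

In distance-based formation control, a team of agents regulates the lengths of the edges of a graph and leaves their directions free \cite{survey}. Trees are the most favorable graphs for this task, since on a tree negative gradient laws stabilize the desired distances globally \cite{DJ}. Funnel control \cite{IRS} and prescribed performance control \cite{BR} add guaranteed error bounds without requiring a model of the agents.

Schaa, Charitidou, Dimarogonas and Berger \cite{SCDB} recently combined these ideas for agents of relative degree $r\ge2$ that follow a virtual leader. Every edge carries a barrier function, the negative gradient of the sum of the barriers serves as a reference velocity, and an inner funnel loop tracks this reference. On any tree, the distances stay in their funnels and all inputs are bounded \cite[Theorem~3.1]{SCDB}. The bounds in that proof depend on the number $m$ of agents. The task itself suggests no such dependence, because a team that copies the motion of the leader needs the same input per agent for every $m$.

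Dependence on the size of the team has mainly been studied for vehicles on a line and for displacement-based formations. Disturbance amplification in linear strings is analyzed in \cite{SPH}, and \cite{HB,HKA} compare symmetric with asymmetric coupling. Closest to our question are \cite{VBDK}, which treats predecessor-following and bidirectional platoons with prescribed performance, and \cite{BB}, which obtains string stability by funnel control. In these models the edges cannot rotate freely. Chains of freely rotating links are studied in mechanics, see \cite{Preston} for inertial chains and \cite{SV} for an overdamped inextensible string. We are not aware of earlier lower bounds, in terms of $m$, on the inputs of distance-based funnel controllers.

In this work we determine how far the boundedness statement of \cite{SCDB} can be made uniform in $m$. We consider $r$-fold integrators in $\R^n$, $n\ge2$, with unit desired distances and constant funnels of bounded width. The agents start at rest with zero error, and the derivatives of the leader are bounded by one. For large $m$ we prove the following.
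\begin{enumerate}[1)]
\item On a path with identical barriers, the worst-case input is at least $c\,m^{r-1/2}$ whenever the velocity error of the inner loop is below a small constant. The barrier has to satisfy a power-type growth condition, but it may depend on $m$, and the inner loop is arbitrary apart from continuous dependence on the initial state. For the barrier of \cite{SCDB} with fixed parameters, the bound improves to $c\,m^{r-1/12}$.
\item On every tree, the bound $c\,m^{r-1/2}$ holds for arbitrary edge-dependent strictly convex barriers, if in addition the product of funnel width and velocity error is below an explicit $m$-dependent threshold. The controller of \cite{SCDB}, suitably tuned, achieves $C\,m^{r-1/2}$ on every tree.
\item If the terms by which an agent reacts to its children are deleted, suitable tuning gives an input bound that depends only on $r$.
\end{enumerate}
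The growth is therefore the cost of letting both ends of an edge react to it. When the leader pushes the team, an edge near the leader carries a load of order $m$, and a small kink in that edge grows on the time scale $1/m$. The main difficulty is to show that no inner loop can always remove the load before a kink appears. We combine a maximum principle, an energy estimate and a degree argument. The last is in the spirit of the topological obstruction of Bhat and Bernstein \cite{BhB}.

Section~\ref{sec:prelim} introduces the controllers and the problem. Section~\ref{sec:path} treats paths, Section~\ref{sec:tree} general trees, and Section~\ref{sec:one} one-sided coupling. Section~\ref{sec:example} illustrates the mechanism by an explicit computation, and Section~\ref{sec:concl} lists what remains open.

\paragraph{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the essential supremum norm in time, and $\mathbb S^{n-1}$ for the unit sphere of $\R^n$. A symbol without its agent index denotes the stacked vector, so that $\|g\|^2=\sum_i\|g_i\|^2$.

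\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Graphs with Tree Structure}

The agents $V=\{1,\dots,m\}$ form a tree. As in \cite{SCDB}, the virtual leader, which has index $0$, is joined to agent $1$ only. We root the extended tree at $0$. For $i\in V$, let $p(i)$ be the parent of $i$, let $\cC_i$ be the set of its children, let $V_i$ consist of $i$ and its descendants, and put $m_i=|V_i|$. The depth $h\le m$ is the largest number of edges between the leader and an agent. The \emph{path} is the tree with $p(i)=i-1$, for which $m_i=m-i+1$. Given positions $x_0,\dots,x_m\in\R^n$, we write
\[
z_i=x_i-x_{p(i)},\qquad \ell_i=\|z_i\|,\qquad \nu_i=z_i/\ell_i,\qquad s_i=\ell_i^2-1 .
\]

\subsection{Barrier Functions}

\begin{definition}
A \emph{barrier} is a function $\Phi\in C^\infty(I,\R)$ on an open interval $I$ with $1\in I\subseteq(\frac12,\frac32)$, such that $\Phi(1)=\Phi'(1)=0$, $\Phi''>0$, and $\Phi\to\infty$ at both ends of $I$.
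\end{definition}

The interval $I$ is the funnel. The \emph{force} $F=-\Phi'(\ell)$ is positive for a compressed edge. It defines a decreasing bijection $I\to\R$, whose inverse we denote by $\gamma$. The energy stored at force $F$ is $\Psi(F)=\Phi(\gamma(F))$. It satisfies
\begin{equation}\label{eq:Psi}
\Psi'(F)=F\,|\gamma'(F)|,\qquad \Psi(F)\le |F|/2,
\end{equation}
where the inequality follows from convexity and $|\gamma(F)-1|<1/2$.

\begin{definition}
Let $q\ge1$. A barrier is \emph{$q$-regular} if, for all $F>0$,
\[
\Psi(-F)\le\Psi(F)\qquad\text{and}\qquad \frac1q\le\frac{F\Psi'(F)}{\Psi(F)}\le q .
\]
\end{definition}

For such a barrier, $\Psi(\lambda F)\le\lambda^q\Psi(F)$ for $\lambda\ge1$ and $F>0$. The main example is
\begin{equation}\label{eq:barrier}
\Phi_{a,\kappa}(\ell)=\frac\kappa4\left(\frac1{(a^2-s^2)^2}-\frac1{a^4}\right),\qquad s=\ell^2-1\in(-a,a),
\end{equation}
where throughout $0<a\le\frac12$ and $\kappa>0$. For $\kappa=1$, the vector $-\Phi_{a,1}'(\ell_i)\nu_i=2s_i(s_i^2-a^2)^{-3}z_i$ is the edge signal $T_{ij}^3w_{ij}(x_i-x_j)$ of \cite{SCDB}, with $j=p(i)$ and the funnel held constant at $|s_i|<a$.

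\begin{lemma}\label{lem:regular}
Every $\Phi_{a,\kappa}$ is an $8$-regular barrier, and $\Psi(F)/F^{2/3}$ has a positive limit as $F\to\infty$.
\end{lemma}

\begin{proof}
With $b=a^2-s^2$ we have
\[
\Phi=\frac{\kappa s^2(a^2+b)}{4a^4b^2},\qquad \Phi'=\frac{2\kappa\ell s}{b^3},\qquad
\Phi''=\frac{2\kappa\ell^2}{b^4}\big((3-\ell^{-2})b+12s^2\big).
\]
The last bracket lies in $[a^2,12a^2]$. Hence $\Phi''>0$, and for $s\neq0$
\[
\frac{F\Psi'(F)}{\Psi(F)}=\frac{(\Phi')^2}{\Phi\,\Phi''}=\frac{8a^4}{(a^2+b)\big((3-\ell^{-2})b+12s^2\big)}\in[\tfrac13,8].
\]
The function $\Phi$ is even in $s$, while $|\Phi'|$ is larger at $s>0$ than at $-s$. This gives $\Psi(-F)\le\Psi(F)$. Finally, $b^2\Phi$ and $b^3|\Phi'|$ have positive limits as $s\to-a$.
\end{proof}

\subsection{An Interpolation Inequality}

We use the following standard inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:interp}
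For $r\ge2$ there is $\Gamma_r\ge1$ such that every $f\in W^{r-1,\infty}(J,\R^n)$ on a compact interval $J$ of length $\tau>0$ satisfies
\[
\|f\|_\infty\le\Gamma_r\big(\tau^{-1/2}\|f\|_{L^2(J)}+\tau^{r-1}\|f^{(r-1)}\|_\infty\big).
\]
\end{lemma}

\begin{proof}
By projecting and rescaling we may take $n=1$ and $\tau=1$. Then $f$ differs from a Taylor polynomial of degree at most $r-2$ by at most $\|f^{(r-1)}\|_\infty$, and on such polynomials the two norms are equivalent.
\end{proof}

\subsection{Problem Formulation}

Let $r\ge2$ and, unless stated otherwise, $n\ge2$. We consider the simplest agents admitted in \cite{SCDB},
\begin{equation}\label{eq:plant}
x_i^{(r)}(t)=d_i(t)+u_i(t),\qquad i\in V .
\end{equation}
Solutions are of class $C^{r-1}$ with locally absolutely continuous $x^{(r-1)}$. \emph{Test data} consist of
\begin{itemize}
\item a leader $x_0\in C^{r+1}(\R_{\ge0},\R^n)$ with $\|x_0^{(k)}\|_\infty\le1$ for $1\le k\le r+1$ and $x_0^{(k)}(0)=0$ for $1\le k\le r$,
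\item measurable disturbances with $\|d_i\|_\infty\le1$,
\item an initial state with $\ell_i(0)=1$ and $x_i^{(k)}(0)=0$ for $i\in V$ and $1\le k\le r-1$.
\end{itemize}
For a given leader, the initial state is determined by $\nu(0)\in(\mathbb S^{n-1})^m$. The \emph{peak input} of a controller is
\[
U=\sup_{\text{test data}}\ \max_{i\in V}\|u_i\|_\infty ,
\]
and our objective is to determine its growth in $m$.

Given barriers $\Phi_i:I_i\to\R$, put $F_i=-\Phi_i'(\ell_i)$ and define the reference velocities
\begin{equation}\label{eq:xi}
\xi_i=F_i\nu_i-\sigma\sum_{j\in\cC_i}F_j\nu_j,\qquad\sigma\in\{0,1\}.
\end{equation}
With gains $k_1,\dots,k_{r-2}>0$ and $\theta>0$, the inner loop of \cite{SCDB} is
\begin{equation}\label{eq:ctrl}
e_{i,1}=\dot x_i-\xi_i,\qquad e_{i,j+1}=\dot e_{i,j}+k_je_{i,j},\qquad
u_i=\frac{-e_{i,r-1}}{\theta^2-\|e_{i,r-1}\|^2}.
\end{equation}
We write $e_i=\dot x_i-\xi_i$ for the velocity error and $\bar\theta=\theta/(k_1\cdots k_{r-2})$ for the \emph{velocity tolerance}. The controller of \cite{SCDB} with constant funnels is the case $\sigma=1$, $\Phi_i=\Phi_{a,1}$. Our lower bounds use only two of its properties.

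\begin{definition}\label{def:recip}
A controller, which may be dynamic, time-varying or centralized, is \emph{reciprocal with barriers $\Phi_i$ and accuracy $\vartheta>0$} if the following holds for $d=0$ and every test leader.
\begin{enumerate}[(R1)]
\item For each $\nu(0)$ there is a unique global solution, all $\ell_i(t)$ are positive, and $x(t)$ is continuous in $(t,\nu(0))$.
\item There is $t_0$, independent of $\nu(0)$, such that $\ell_i(t)\in I_i$ and $\|\dot x_i(t)-\xi_i(t)\|\le\vartheta$ for all $i\in V$ and $t\ge t_0$. Here $\xi$ is given by \eqref{eq:xi} with $\sigma=1$.
\end{enumerate}
\end{definition}

Condition (R2) leaves the transient free, so it allows funnels that shrink during a finite initial interval. The next lemma adapts arguments from the proof of \cite[Theorem~3.1]{SCDB} to our setting.

\begin{lemma}\label{lem:inner}
Consider \eqref{eq:plant}--\eqref{eq:ctrl} with test data. There is a constant $\mu$, depending only on $r$ and the gains $k_j$, such that the unique maximal solution has the following properties.
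\begin{enumerate}[a)]
\item $\|e_i\|\le\bar\theta$, $\|e_i^{(l)}\|\le\mu\theta$ for $0\le l\le r-2$, and $\|u_i(t)\|\le1+\mu\theta+\sup_{[0,t]}\|\xi_i^{(r-1)}\|$.
\item The solution is global if each $\ell_i$ stays in a compact subset of $I_i$ on bounded time intervals.
\item For $\sigma=1$, the solution is global and the controller is reciprocal with accuracy $\bar\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The closed loop is smooth in the state on the open set where $\ell_i\in I_i$ and $\|e_{i,r-1}\|<\theta$. Test data give $e_{i,j}(0)=0$ for all $j$. Hence there is a unique maximal solution, and it depends continuously on the initial state.

Variation of constants gives $\|e_{i,j}\|\le\theta/(k_j\cdots k_{r-2})$, and $e_i,\dots,e_i^{(r-2)}$ are linear combinations of the $e_{i,j}$. Moreover $\dot e_{i,r-1}=u_i+\chi_i$, where $\chi_i$ is the sum of $d_i-\xi_i^{(r-1)}$ and a linear combination of $\dot e_i,\dots,e_i^{(r-2)}$. Thus
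\[
\tfrac12\ddt\|e_{i,r-1}\|^2\le\|e_{i,r-1}\|\,(\|\chi_i\|-\|u_i\|).
\]
Since $u_i(0)=0$ and $\|u_i\|$ is an increasing function of $\|e_{i,r-1}\|$, we get $\|u_i(t)\|\le\operatorname{ess\,sup}_{[0,t]}\|\chi_i\|$. This proves a).

Under the assumption of b), repeated differentiation of $\dot x=\xi+e$ bounds $x^{(k)}$ and $\xi^{(k)}$ for $k\le r-1$ on bounded intervals. By a), $\|e_{i,r-1}\|$ stays away from $\theta$, so the solution cannot end in finite time. For $\sigma=1$,
\[
\ddt\sum_i\Phi_i(\ell_i)=-\sum_i\ip{\xi_i}{\xi_i+e_i-\dot x_0}\le\tfrac m4(\bar\theta+\|\dot x_0\|)^2 .
\]
Therefore b) applies, and c) follows with $t_0=0$.
\end{proof}

\section{Main Results}

\subsection{Path Graphs}\label{sec:path}

We begin with a construction that applies to every tree. Consider a reciprocal controller with accuracy $\vartheta$, let $d=0$, and fix a test leader whose velocity is eventually equal to a unit vector $v$. Enlarge $t_0$ so that $\dot x_0=v$ for $t\ge t_0$. By \emph{solutions} we mean those belonging to this leader, one for each $\nu(0)$. For $t\ge t_0$ define
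\[
y_i=x_i-x_0,\qquad g_i=\xi_i-v,\qquad
W=\sum_{i\in V}\big(\Phi_i(\ell_i)+\ip v{y_i}\big)=\sum_{i\in V}\big(\Phi_i(\ell_i)+m_i\ip v{z_i}\big).
\]
Then $\partial W/\partial y_i=-g_i$ and $e=\dot y-g$, so
\begin{equation}\label{eq:diss}
2\dot W=-2\ip g{\dot y}=\|e\|^2-\|g\|^2-\|\dot y\|^2\le m\vartheta^2-\|g\|^2-\|\dot y\|^2 .
\end{equation}
Summing \eqref{eq:xi} over a subtree gives the force balance
\begin{equation}\label{eq:balance}
F_i\nu_i-m_iv=\sum_{j\in V_i}g_j .
\end{equation}
If the leader pushes a straight formation in steady motion, then $\nu_i=v$ and $F_i=m_i$, and $W$ takes the value $\overline W=\sum_i\big(\Psi_i(m_i)+m_i\gamma_i(m_i)\big)$. In general, \eqref{eq:Psi} and $\ip v{\nu_i}=1-\frac12\|\nu_i-v\|^2$ give
\begin{equation}\label{eq:split}
W-\overline W=\sum_iB_i-\frac12\sum_im_i\ell_i\|\nu_i-v\|^2,\qquad
B_i=\int_{m_i}^{F_i}(F-m_i)|\gamma_i'(F)|\,\mathrm dF\ge0 .
\end{equation}

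The next lemma produces a solution that has prescribed kinks and has recently dissipated little energy. Put $K=(96\Gamma_r)^2$ and $c_r=(32\Gamma_rK^{r-1})^{-1}$.

\begin{lemma}\label{lem:kink}
Let $0<\delta\le1/2000$, $\vartheta\le\delta/\sqrt K$ and $m\ge(32/\delta)^2$. Let $S\subseteq V$ have $N\ge1$ elements, and put
\[
\alpha=\delta\sqrt{N/m},\qquad E=\delta^2N^2=Nm\alpha^2 .
\]
Fix a unit vector $w$ with $\|w-v\|=\alpha$, and let $\nu_i^*=w$ for $i\in S$ and $\nu_i^*=v$ otherwise. Assume that there is $t_1\ge t_0$ such that, for all solutions and all $t\ge t_1$,
\begin{equation}\label{eq:hyp}
\|g(t)\|\le2\vartheta\sqrt m\quad\Longrightarrow\quad W(t)\le\overline W+E .
\end{equation}
Then there are a solution, a time $t_*\ge t_1$ and numbers $\beta_0=0$, $\beta_1,\dots,\beta_m\ge0$ such that, at time $t_*$,
\begin{enumerate}[a)]
\item $W\le\overline W+E$ and $\sum_i\beta_i^2+10^{-4}\|g\|^2/m\le5E$,
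\item $\|\nu_i-\nu_i^*\|\le(\beta_i+\beta_{p(i)})/(50\sqrt m)$ for all $i\in V$,
\item if some $i\in V$ satisfies $\beta_i\le3\sqrt m\,\alpha$ and $\|\xi_i\|\ge m\alpha/8$, then $U\ge c_rm^r\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1:} We bound the energy of all solutions. If $t\ge t_1$ and $W>\overline W+E$, then \eqref{eq:hyp} and \eqref{eq:diss} give $2\dot W\le-3m\vartheta^2$. The value $W(t_1)$ is continuous in $\nu(0)$ and hence bounded over all solutions. So there is $t_2\ge t_1$ such that all solutions satisfy $W\le\overline W+E$ on $[t_2,\infty)$.

\emph{Step 2:} We select the solution. Let $T=t_2+K/m$ and $J=[t_2,T]$. By (R1), the map $\nu(0)\mapsto\nu(T)$ is homotopic to the identity of the closed, connected, orientable manifold $(\mathbb S^{n-1})^m$. It has degree one and is therefore surjective. Choose a solution with $\nu(T)=\nu^*$. By \eqref{eq:split}, $W(T)\ge\overline W-\frac34E$. Integrating \eqref{eq:diss}, we find
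\[
\int_J\big(\|g\|^2+\|\dot y\|^2\big)\,\mathrm dt\le K\vartheta^2+2E+\tfrac32E\le5E .
\]
Put $\beta_i=\|\dot y_i\|_{L^2(J)}$ and let $t_*$ minimize $\|g\|$ on $[T-10^{-4}/m,T]$. Then a) holds.

\emph{Step 3:} We verify b) and c). By the Cauchy--Schwarz inequality, $\|y_i(t_*)-y_i(T)\|\le\beta_i/(100\sqrt m)$. The map $z\mapsto z/\|z\|$ is $2$-Lipschitz on $\{\|z\|\ge\frac12\}$, which gives b). In the situation of c), the inequality $m\alpha\ge\delta\sqrt m\ge32$ yields
\[
\|\dot y_i(t_*)\|\ge m\alpha/8-1-\vartheta\ge m\alpha/16 .
\]
On $J$ we have $y_i^{(r)}=u_i$. Lemma~\ref{lem:interp}, applied to $\dot y_i$, gives
\[
\frac{m\alpha}{16}\le\Gamma_r\left(\frac{3m\alpha}{\sqrt K}+\Big(\frac Km\Big)^{r-1}U\right)=\frac{m\alpha}{32}+\Gamma_r\Big(\frac Km\Big)^{r-1}U ,
\]
and c) follows.
\end{proof}

\begin{theorem}\label{thm:path}
For $r\ge2$ and $q\ge1$ there are $c,\vartheta_*,m_*>0$, depending only on $r$ and $q$, with the following property. Consider the path with $m\ge m_*$ agents in $\R^n$, $n\ge2$, and a reciprocal controller with accuracy $\vartheta\le\vartheta_*$ and the same $q$-regular barrier $\Phi$ on all edges. Then
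\[
U\ge c\,m^{r-1/2}\max\{1,\,m\Psi(m)\}^{1/4}.
\]
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1/2000]$ with $\delta^2<4^{-q}/(2048q)$, and set
\[
\vartheta_*=\min\Big\{\frac\delta{\sqrt K},\frac{\delta^2}{2560\cdot2^q}\Big\},\qquad
m_*=\max\Big\{\Big(\frac{32}\delta\Big)^2,\frac1{\vartheta_*}\Big\},\qquad
N=\Big\lceil\frac{\sqrt{m\Psi(m)}}{16}\Big\rceil .
\]
Since the accuracy is only an upper bound, we may assume $\vartheta=\vartheta_*$. Let $\alpha$ and $E$ be as in Lemma~\ref{lem:kink}.

\emph{Step 1:} We bound how far the centroid can be ahead of the leader. With $\hat\ell_i=\gamma((1-2\vartheta)m_i)$, we claim that there is $t_1\ge t_0$ such that all solutions satisfy
\begin{equation}\label{eq:centroid}
\sum_im_i\ip v{z_i(t)}\le\sum_im_i\hat\ell_i\qquad\text{for }t\ge t_1 .
\end{equation}
Define
\[
D_i=\sum_{j=i}^m\sum_{k=1}^j\big(\ip v{z_k}-\hat\ell_k\big)\quad(i\in V),\qquad D_0=D_1,\qquad D_{m+1}=0 .
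\]
Then $2D_i-D_{i-1}-D_{i+1}=\ip v{z_i}-\hat\ell_i$ for $i\in V$, and by \eqref{eq:balance}
\[
\dot D_i=\sum_{j=i}^m\ip v{g_j+e_j}\le F_i\ip v{\nu_i}-(1-\vartheta)m_i .
\]
Suppose that $D_i=\max_{j\in V}D_j\ge0$ at some time $t\ge t_0$. Then $\ip v{z_i}\ge\hat\ell_i>0$. It follows that $0<\ip v{\nu_i}\le1$ and $\ell_i\ge\hat\ell_i$, so $F_i\le(1-2\vartheta)m_i$. Hence $\dot D_i\le-\vartheta m_i\le-\vartheta$.

Thus the upper right derivative of $\max_{j\in V}D_j$ is at most $-\vartheta$ whenever this maximum is nonnegative. At time $t_0$ the maximum is at most $m^2$, so it is nonpositive from $t_1=t_0+m^2/\vartheta$ on. The inequality $D_1\le0$ is \eqref{eq:centroid}.

\emph{Step 2:} We verify \eqref{eq:hyp}. Let $t\ge t_1$ and $\|g\|\le2\vartheta\sqrt m$. By \eqref{eq:balance}, $|F_i|\le m_i+2\vartheta m$, and regularity gives $\Phi(\ell_i)\le\Psi(m_i+2\vartheta m)$. By \eqref{eq:Psi},
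\[
m_i\big(\hat\ell_i-\gamma(m_i)\big)=\int_{(1-2\vartheta)m_i}^{m_i}m_i|\gamma'(F)|\,\mathrm dF\le2\int_{(1-2\vartheta)m_i}^{m_i}\Psi'(F)\,\mathrm dF .
\]
Together with \eqref{eq:centroid}, these estimates yield
\[
W-\overline W\le2\sum_i\int_{(1-2\vartheta)m_i}^{m_i+2\vartheta m}\Psi'(F)\,\mathrm dF .
\]
The intervals of integration lie in $[0,2m]$. As the $m_i$ are distinct integers, each point belongs to at most $4\vartheta m+1\le5\vartheta m$ of them. Consequently
\[
W-\overline W\le10\,\vartheta m\Psi(2m)\le10\cdot2^q\,\vartheta\,m\Psi(m)\le2560\cdot2^q\,\vartheta N^2\le E .
\]

\emph{Step 3:} We place $N$ kinks and select one of them. By \eqref{eq:Psi}, $N\le m/16+1\le m/8$. Hence $L=\lfloor m/(2N)\rfloor$ satisfies $L\ge4$ and $L-1\ge m/(4N)$. Split $\{1,\dots,NL\}$ into $N$ blocks of $L$ consecutive agents. All these agents have $m_j\ge m/2$. Let $S$ consist of the second agent of each block, and apply Lemma~\ref{lem:kink}. From now on all quantities are evaluated at $t_*$.

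By a) and b), $\|\nu-\nu^*\|^2\le20E/(2500m)\le E/m$. Also $\sum_j\|\nu_j^*-v\|^2=E/m$, so $\sum_j\|\nu_j-v\|^2\le4E/m$. Now \eqref{eq:split} and a) give $\sum_jB_j\le4E$. Adding this to the second inequality in a), we see that some block $\mathcal B$ satisfies
\begin{equation}\label{eq:block}
\sum_{j\in\mathcal B}\Big(\beta_j^2+\frac{10^{-4}}m\|g_j\|^2+B_j\Big)\le\frac{9E}N=9\delta^2N=9m\alpha^2 .
\end{equation}
Let $\mathcal B'$ be $\mathcal B$ without its first agent. From \eqref{eq:block} and b) we obtain
\begin{equation}\label{eq:block2}
\beta_j\le3\sqrt m\,\alpha,\quad\|\nu_j-\nu_j^*\|\le\frac\alpha8\quad(j\in\mathcal B'),\qquad
\sum_{j\in\mathcal B}\|g_j\|\le300\,\delta\sqrt{LNm}\le300\,\delta m .
\end{equation}
Let $i$ be the second agent of $\mathcal B$. Then $i,i+1\in\mathcal B'$, $\nu_i^*=w$ and $\nu_{i+1}^*=v$.

\emph{Step 4:} We show that the kinked edge is still loaded, namely
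\begin{equation}\label{eq:loaded}
\|F_i\nu_i-m_iv\|\le m/4 .
\end{equation}
If $N=1$, then \eqref{eq:balance} and a) bound the left-hand side by $\sqrt m\,\|g\|\le300\,\delta m\le m/4$.

Let $N\ge2$, so that $N^2\le m\Psi(m)/64$. By \eqref{eq:block}, some $j\in\mathcal B'$ has
\[
B_j\le\frac{9\delta^2N}{L-1}\le\frac{36\,\delta^2N^2}m\le\delta^2\Psi(m).
\]
For $F\in[m/4,2m]$, regularity gives
\[
|\gamma'(F)|=\frac{\Psi'(F)}F\ge\frac{\Psi(F)}{qF^2}\ge\frac{4^{-q}\Psi(m)}{4qm^2}.
\]
If $|F_j-m_j|\ge m/16$, the integral in \eqref{eq:split} would therefore be at least $4^{-q}\Psi(m)/(2048q)$, which exceeds $\delta^2\Psi(m)$. So $|F_j-m_j|<m/16$. Since $\|\nu_j-v\|\le2\alpha\le2\delta$, it follows that $\|F_j\nu_j-m_jv\|\le m/16+2\delta m$. By \eqref{eq:balance}, the vectors $F_i\nu_i-m_iv$ and $F_j\nu_j-m_jv$ differ by at most $\sum_{k\in\mathcal B}\|g_k\|$. As $1/16+302\,\delta\le1/4$, \eqref{eq:loaded} follows from \eqref{eq:block2}.

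\emph{Step 5:} We estimate the input. By \eqref{eq:loaded}, $|F_i|\ge m/4$. By \eqref{eq:block2}, the number $\rho=\|\nu_i-\nu_{i+1}\|$ lies in $[\frac34\alpha,\frac54\alpha]$. The distance from $\nu_i$ to the line $\R\nu_{i+1}$ is therefore $\rho\sqrt{1-\rho^2/4}\ge\alpha/2$. Whatever the value of $F_{i+1}$,
\[
\|\xi_i\|=\|F_i\nu_i-F_{i+1}\nu_{i+1}\|\ge m\alpha/8 .
\]
Lemma~\ref{lem:kink}\,c) gives $U\ge c_r\delta\sqrt N\,m^{r-1/2}$. Since $N\ge\frac1{16}\max\{1,m\Psi(m)\}^{1/2}$, the theorem holds with $c=c_r\delta/4$.
\end{proof}

Lemmas~\ref{lem:regular} and~\ref{lem:inner} now give the following.

\begin{corollary}\label{cor:source}
There are $c,\vartheta_*,m_*>0$, depending only on $r$, such that the controller \eqref{eq:xi}, \eqref{eq:ctrl} with $\sigma=1$, $\Phi_i=\Phi_{a,\kappa}$ and $\bar\theta\le\vartheta_*$ has the following properties on paths with $m\ge m_*$ agents in $\R^n$, $n\ge2$.
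\begin{enumerate}[a)]
\item $U\ge c\,m^{r-1/2}$, even if $a$, $\kappa$, $\theta$ and the $k_j$ depend on $m$.
\item $U\ge c'm^{r-1/12}$ for some $c'=c'(r,a,\kappa)>0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The proof uses no disturbances and only a finite time interval. The leader may brake afterwards, so the corollary also holds if, as in \cite{SCDB}, only bounded leader trajectories are admitted.
\end{remark}

\begin{remark}
The condition $\bar\theta\le\vartheta_*$ compares the velocity tolerance with the speed of the leader. If $\bar\theta>\vartheta_*$, let the leader accelerate to the speed $\lambda=\bar\theta/\vartheta_*$. In the time variable $\lambda t$, the solutions satisfy (R1) and (R2) with a leader of unit speed, accuracy $\vartheta_*$ and barrier $\Phi_{a,\kappa/\lambda}$. Hence both growth rates of Corollary~\ref{cor:source} occur for any fixed $\bar\theta$, with a leader whose speed does not depend on $m$.
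\end{remark}

\subsection{Graphs with Tree Structure}\label{sec:tree}

For general trees we replace the maximum principle by a smallness condition. In return, the barriers need be neither regular nor identical.

\begin{theorem}\label{thm:tree}
For $r\ge2$ there are $c,m_*>0$, depending only on $r$, with the following property. Consider a tree of depth $h$ with $m\ge m_*$ agents in $\R^n$, $n\ge2$, and a reciprocal controller with accuracy $\vartheta$ whose funnels $I_i$ have length at most $\varepsilon$. If
\[
\vartheta\le c\qquad\text{and}\qquad\varepsilon\vartheta\le\frac c{mh},
\]
then $U\ge c\,m^{r-1/2}$.
\end{theorem}

\begin{proof}
Let $\delta=1/2000$, $m_*=(32/\delta)^2$ and $c=\min\{\delta/\sqrt K,\delta^2/2,c_r\delta\}$. We apply Lemma~\ref{lem:kink} with $S=\{1\}$, so that $E=\delta^2$ and $\alpha=\delta/\sqrt m$.

\emph{Step 1:} We verify \eqref{eq:hyp}. Put $\bar\ell_i=\gamma_i(m_i)$. Convexity gives $\Phi_i(\ell_i)-\Phi_i(\bar\ell_i)\le-F_i(\ell_i-\bar\ell_i)$. Hence
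\[
W-\overline W\le\sum_i\Big(-\ip{F_i\nu_i-m_iv}{\nu_i}(\ell_i-\bar\ell_i)+m_i\bar\ell_i\big(\ip v{\nu_i}-1\big)\Big)
\le\varepsilon\sum_i\sum_{j\in V_i}\|g_j\| .
\]
Each agent belongs to at most $h$ of the sets $V_i$. If $\|g\|\le2\vartheta\sqrt m$, the right-hand side is thus at most $2\varepsilon\vartheta mh\le E$.

\emph{Step 2:} We estimate $\xi_1$ at the time $t_*$. By a) and b) of Lemma~\ref{lem:kink}, all $j\in V$ satisfy $\beta_j\le3\sqrt m\,\alpha$ and $\|\nu_j-\nu_j^*\|\le\alpha/8$, and $\sum_j\|g_j\|\le300\,\delta m\le m/6$. We have $m_1=m$, and the sets $V_j$, $j\in\cC_1$, are disjoint. So \eqref{eq:balance} gives
\[
|F_1|\ge\tfrac56m,\qquad\sum_{j\in\cC_1}|F_j|\le\tfrac76m .
\]
The component of $\nu_1$ orthogonal to $v$ has norm at least $\frac34\alpha$. For $j\in\cC_1$, that of $\nu_j$ has norm at most $\frac18\alpha$. Therefore $\|\xi_1\|\ge(\frac58-\frac7{48})m\alpha\ge m\alpha/8$, and Lemma~\ref{lem:kink}\,c) completes the proof.
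\end{proof}

We now show that the exponent $r-\frac12$ is attained. Let $\Phi_i=\Phi_{a,\kappa}$ for all $i$. Then
\begin{equation}\label{eq:omega}
\xi_i=-\omega_iz_i+\sigma\sum_{j\in\cC_i}\omega_jz_j,\qquad\omega_i=\frac{2\kappa s_i}{(a^2-s_i^2)^3}.
\end{equation}
Put $\eta=a^5/(2\kappa)$. We say that a statement holds \emph{for tight tuning} if, given the tree, $n$, $r$ and the gains $k_j$, there is $\eta_0>0$ such that for every pair $(a,\kappa)$ with $\eta\le\eta_0$ it holds for all sufficiently small $\theta>0$. Thus one may keep $\kappa=1$ as in \cite{SCDB} and narrow the funnel, or keep the funnel and increase $\kappa$.

For $\zeta\in\R^m$ define
\[
(Q^\top\zeta)_i=\zeta_iz_i-\sum_{j\in\cC_i}\zeta_jz_j,\qquad
|\zeta|_*=\max_{i\in V}\Big(|\zeta_i|+\sum_{j\in\cC_i}|\zeta_j|\Big).
\]
Here $Q$ is the rigidity matrix without the columns of the leader. Since $\zeta_iz_i=\sum_{j\in V_i}(Q^\top\zeta)_j$ and $\ell_i\ge\frac12$,
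\begin{equation}\label{eq:Q}
|\zeta|_*\le4\sqrt m\,\|Q^\top\zeta\| .
\end{equation}

For a smooth function $f$ of $x_1,\dots,x_m$, of $x_0$ and of finitely many derivatives of $x_0$, let
\[
f^{[1]}=\sum_{i\in V}\frac{\partial f}{\partial x_i}\,\xi_i+\sum_{k\ge0}\frac{\partial f}{\partial x_0^{(k)}}\,x_0^{(k+1)}
\]
be its derivative along the reference dynamics $\dot x_i=\xi_i$. Write $f^{[k]}$ for the $k$-fold iterate and $f^{[0]}=f$. This operation obeys the product and chain rules. In particular, for $k\ge1$,
\begin{equation}\label{eq:leibniz}
2\ip{z_i}{z_i^{[k]}}=s_i^{[k]}-\sum_{l=1}^{k-1}\binom kl\ip{z_i^{[l]}}{z_i^{[k-l]}} .
\end{equation}
Along the actual closed loop,
\begin{equation}\label{eq:actual}
\ddt f=f^{[1]}+\sum_{i\in V}\frac{\partial f}{\partial x_i}\,e_i .
\end{equation}
The next lemma is a singular perturbation estimate of a classical kind, see \cite{KKO}. We prove it because we need it for higher derivatives, uniformly in time and in the test data.

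\begin{lemma}\label{lem:stiff}
Let $n\ge1$. Suppose that $\sigma=1$, or that $\sigma=0$ and the tree is a path. For tight tuning and all test data, the solution of \eqref{eq:plant}--\eqref{eq:ctrl} is global and satisfies, at all times,
\[
\sum_{i\in V}|s_i^{[k]}|\le1\quad(1\le k\le r),\qquad\|u_i\|\le2+\|x_i^{[r]}\|_\infty\quad(i\in V).
\]
\end{lemma}

\begin{proof}
\emph{Step 1:} We derive an equation for $\omega$. By \eqref{eq:omega}, $s_i=a\eta H_\eta(\omega_i)$, where $H_\eta$ is the inverse of $\zeta\mapsto\zeta(1-\eta^2\zeta^2)^{-3}$ on $(-1/\eta,1/\eta)$. Since $H_\eta(\omega)=H_1(\eta\omega)/\eta$, the function $H_\eta$ converges to the identity as $\eta\to0$, locally uniformly and with all derivatives. The identity $\frac12s_i^{[1]}=\ip{z_i}{z_i^{[1]}}$ takes the form
\begin{equation}\label{eq:fast}
\frac{a\eta}2\,\Lambda\,\omega^{[1]}=-A\omega+M_0,\qquad
\Lambda=\operatorname{diag}(H_\eta'(\omega_i)),\qquad
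M_0=(-\ip{z_1}{\dot x_0},0,\dots,0)^\top,
\end{equation}
where the matrix $A$ is polynomial in $z$. For $\sigma=1$ we have $A=QQ^\top$. For $\sigma=0$ on a path, with $\zeta_0z_0:=0$,
\[
\zeta^\top A\zeta=\sum_i\ip{\zeta_iz_i}{\zeta_iz_i-\zeta_{i-1}z_{i-1}}\ge\frac12\sum_i\|\zeta_iz_i-\zeta_{i-1}z_{i-1}\|^2 .
\]
In both cases there is $\lambda=\lambda(m)>0$ with $\zeta^\top A\zeta\ge\lambda\|\zeta\|^2$ whenever all $\ell_i\ge\frac12$.

\emph{Step 2:} We construct a compact set on whose boundary the reference dynamics point inwards. Differentiating \eqref{eq:fast} gives, for $0\le k\le r$,
\[
\frac{a\eta}2\big(\Lambda\,\omega^{[k+1]}+P_k\big)=-A\omega^{[k]}+M_k .
\]
Here $M_k$ is a polynomial in $z$, $\omega^{[0]},\dots,\omega^{[k-1]}$ and $\dot x_0,\dots,x_0^{(k+1)}$. The term $P_k$ is a polynomial in $\omega^{[1]},\dots,\omega^{[k]}$ and the derivatives of $H_\eta$ at the $\omega_i$. The coefficients do not depend on $a$ or $\kappa$.

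Choose $R_0,\dots,R_r>0$ successively so that $\|M_k\|\le\lambda R_k/2$ whenever all $\ell_i\le\frac32$, the derivatives of the leader have norm at most one, and $\|\omega^{[l]}\|\le R_l$ for $l<k$. Let $\cK$ be the set of all $(z,\dot x_0,\dots,x_0^{(r+1)})$ with $|s_i|<a$, with leader derivatives of norm at most one, and with $\|\omega^{[k]}\|\le R_k$ for $0\le k\le r$. The bound on $\omega$ keeps $|s_i|$ away from $a$, so $\cK$ is compact.

As $\eta\to0$, the matrix $\Lambda$ tends to the identity and $a\eta P_k$ tends to zero, uniformly on $\cK$. Hence there is $\eta_0>0$ such that, for $\eta\le\eta_0$,
\begin{equation}\label{eq:inward}
\frac{a\eta}2\ip{\omega^{[k]}}{\omega^{[k+1]}}\le-\frac{\lambda R_k^2}4
\qquad\text{at all points of $\cK$ with }\|\omega^{[k]}\|=R_k .
\end{equation}
Since $s_i=a\eta H_\eta(\omega_i)$, we may also assume that $\sum_i|s_i^{[k]}|\le1$ on $\cK$ for $1\le k\le r$.

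\emph{Step 3:} We pass to the closed loop. Fix $(a,\kappa)$ with $\eta\le\eta_0$. The constants implied by $O(\theta)$ below may depend on everything except $\theta$, the time and the test data. For test data, induction on $k$ shows $\omega^{[k]}(0)=0$ for $0\le k\le r$. While the solution is in $\cK$, \eqref{eq:actual} and Lemma~\ref{lem:inner}\,a) give $\ddt\omega^{[k]}=\omega^{[k+1]}+O(\theta)$. For small $\theta$, \eqref{eq:inward} therefore shows that $\|\omega^{[k]}\|$ has negative derivative whenever it equals $R_k$. The solution stays in $\cK$, and it is global by Lemma~\ref{lem:inner}\,b).

Now apply \eqref{eq:actual} $r-1$ times to $\xi_i=x_i^{[1]}$. The difference $\xi_i^{(r-1)}-x_i^{[r]}$ is a polynomial in $e,\dots,e^{(r-2)}$ without constant term, and its coefficients are bounded on $\cK$. It is therefore $O(\theta)$. For small $\theta$, the bound on $u_i$ follows from Lemma~\ref{lem:inner}\,a).
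\end{proof}

\begin{theorem}\label{thm:upper}
For $r\ge2$ there are $c,C,m_*>0$, depending only on $r$, such that the following holds on every tree in $\R^n$, $n\ge2$. For tight tuning, the controller \eqref{eq:xi}, \eqref{eq:ctrl} with $\sigma=1$ and $\Phi_i=\Phi_{a,\kappa}$ satisfies
\begin{enumerate}[a)]
\item $U\le C\,m^{r-1/2}$,
\item $U\ge c\,m^{r-1/2}$ if $m\ge m_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\theta$, part b) follows from Lemma~\ref{lem:inner}\,c) and Theorem~\ref{thm:tree}. For a), write $x^{[k]}=(x_0^{(k)},x_1^{[k]},\dots,x_m^{[k]})$ and let $C$ denote constants that depend only on $r$. By Lemma~\ref{lem:stiff}, it suffices to prove
\begin{equation}\label{eq:ind}
\|x^{[k]}\|\le Cm^{k-1/2},\qquad|\omega^{[k-1]}|_*\le Cm^k\qquad(1\le k\le r).
\end{equation}
For $X,Y\in(\R^n)^{m+1}$ and $\zeta\in\R^m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bilinear}
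\Big|\sum_{i\in V}\zeta_i\ip{X_i-X_{p(i)}}{Y_i-Y_{p(i)}}\Big|\le2|\zeta|_*\|X\|\,\|Y\| ,
\end{equation}
because $\sum_i|\zeta_i|\,\|X_i-X_{p(i)}\|^2\le2|\zeta|_*\|X\|^2$.

Assume \eqref{eq:ind} for all orders below $k$, which is no assumption if $k=1$. Put $Z=Q^\top\omega^{[k-1]}$ and $Z_0=0$. Differentiating \eqref{eq:omega}, we obtain for every $Y$ with $Y_0=0$
\[
\ip Y{x^{[k]}+Z}=-\sum_{l=1}^{k-1}\binom{k-1}l\sum_{i\in V}\omega_i^{[k-1-l]}\ip{z_i^{[l]}}{Y_i-Y_{p(i)}} .
\]
By \eqref{eq:bilinear}, the $l$-th term is at most $Cm^{k-l}m^{l-1/2}\|Y\|$ in absolute value. Together with $\|x_0^{(k)}\|\le1$, this gives $\|x^{[k]}+Z\|\le Cm^{k-1/2}$. On the other hand,
\[
\ip Z{x^{[k]}}=\sum_{i\in V}\omega_i^{[k-1]}\ip{z_i}{z_i^{[k]}}+\omega_1^{[k-1]}\ip{z_1}{x_0^{(k)}} .
\]
We insert \eqref{eq:leibniz} and use Lemma~\ref{lem:stiff}, \eqref{eq:bilinear} and then \eqref{eq:Q}:
\[
|\ip Z{x^{[k]}}|\le C|\omega^{[k-1]}|_*\Big(1+\sum_{l=1}^{k-1}\|x^{[l]}\|\,\|x^{[k-l]}\|\Big)\le Cm^{k-1}|\omega^{[k-1]}|_*\le Cm^{k-1/2}\|Z\| .
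\]
Since $\|Z\|^2=\ip Z{x^{[k]}+Z}-\ip Z{x^{[k]}}$, we conclude that $\|Z\|\le Cm^{k-1/2}$. This gives the first bound in \eqref{eq:ind}, and \eqref{eq:Q} gives the second.
\end{proof}

\begin{remark}
The assumption $n\ge2$ in the lower bounds is necessary. For $n=1$ we have $z_i=\pm\sqrt{1+s_i}$, so Lemma~\ref{lem:stiff} bounds $\sum_i|z_i^{[r]}|$ by a constant depending only on $r$. On a line, the same controller with tight tuning therefore has a peak input bounded independently of $m$.
\end{remark}

\subsection{One-Sided Coupling}\label{sec:one}

For $\sigma=0$, agent $i$ uses a subset of the measurements needed for $\sigma=1$, but it has to know which neighbor is its parent. In the limit of rigid edges, the reference dynamics are those of a vehicle with trailers \cite{Laumond}.

\begin{theorem}\label{thm:one}
For $r\ge2$ there is $C>0$, depending only on $r$, such that the following holds on every tree. For tight tuning and all test data, the controller \eqref{eq:xi}, \eqref{eq:ctrl} with $\sigma=0$ and $\Phi_i=\Phi_{a,\kappa}$ yields a global solution that satisfies
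\begin{enumerate}[a)]
\item $|\ell_i(t)^2-1|<a$ for all $i\in V$ and $t\ge0$,
\item $\|u_i\|_\infty\le C$ for all $i\in V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each agent is influenced only by its ancestors, so it suffices to consider paths. Lemma~\ref{lem:stiff} gives global existence and a). For b) we show by induction on $k=1,\dots,r$ that
\[
\max_i\|x_i^{[k]}\|\le C,\qquad\sum_i\|z_i^{[k]}\|^2\le C,\qquad\max_i|\omega_i^{[k-1]}|\le C,
\]
where $C$ again denotes constants depending only on $r$.

Assume these bounds for all orders below $k$, and put $X_i=x_i^{[k]}$, so that $\|X_0\|\le1$. Differentiating $x_i^{[1]}=-\omega_iz_i$ gives
\[
X_i=-\omega_i^{[k-1]}z_i+Y_i,\qquad Y_i=-\sum_{l=1}^{k-1}\binom{k-1}l\omega_i^{[k-1-l]}z_i^{[l]},\qquad\sum_i\|Y_i\|^2\le C .
\]
By \eqref{eq:leibniz} and Lemma~\ref{lem:stiff}, the numbers $\rho_i=\ip{\nu_i}{X_i-X_{i-1}}$ satisfy $\sum_i|\rho_i|\le C$. Let $\Pi_i$ be the orthogonal projection onto $\nu_i^\perp$. Then $\Pi_iX_i=\Pi_iY_i$, and hence
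\[
\|X_i\|^2-\|X_{i-1}\|^2+\|\Pi_iX_{i-1}\|^2=\rho_i\ip{\nu_i}{X_i+X_{i-1}}+\|\Pi_iY_i\|^2 .
\]
With $M=\max_{0\le i\le m}\|X_i\|$, summation gives for every $j\in V$
\[
\|X_j\|^2+\sum_{i=1}^j\|\Pi_iX_{i-1}\|^2\le C(1+M).
\]
It follows first that $M\le C$, and then that $\sum_i\|\Pi_iX_{i-1}\|^2\le C$. The two remaining bounds follow from
\[
z_i^{[k]}=\rho_i\nu_i+\Pi_iY_i-\Pi_iX_{i-1},\qquad|\omega_i^{[k-1]}|\le2\big(\|X_i\|+\|Y_i\|\big).
\]
This completes the induction. The case $k=r$ and Lemma~\ref{lem:stiff} give b).
\end{proof}

\section{Example}\label{sec:example}

The constants above were not optimized, and the thresholds $m_*$ are large. The following computation, which is not used in the proofs, shows the mechanism for every $m$.

Take any tree in the plane and let $\dot x_0=v=(1,0)$. Let $\nu_1=(\cos\phi,\sin\phi)$ with $0<\phi<\pi/2$, and let $\nu_i=v$ for $i\ge2$. Consider the velocities $\dot x_i=\xi_i$ with $\sigma=1$ and with the forces for which all edge lengths are momentarily constant. All agents then have the same horizontal velocity, which equals $F_1\cos\phi/m$ by \eqref{eq:balance}. Only agent $1$ moves vertically, with velocity $F_1\sin\phi$. The condition $\ip{\nu_1}{\dot x_1-v}=0$ determines $F_1$ and gives
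\[
\dot x_1=\frac1{1+m\tan^2\phi}\,\big(1,\ m\tan\phi\big).
\]
At $\tan\phi=m^{-1/2}$, agent $1$ moves sideways with speed $\sqrt m/2$. For $100$ agents this is five times the speed of the leader. Dividing the size of the kink by this speed gives the time scale $1/m$, which explains the order $\sqrt m\cdot m^{r-1}$ of the $r$-th derivative. For $\sigma=0$, the same configuration gives $\dot x_1=\cos\phi\,\nu_1$, and no agent is faster than the leader.

\section{Conclusion}\label{sec:concl}

On paths with identical funnels in dimension at least two, no tuning of the controller of \cite{SCDB} with small velocity tolerance reduces the worst-case input below order $m^{r-1/2}$. Tight tuning attains this order on every tree, and under one-sided coupling it removes the dependence on $m$.

The lower bounds concern the worst initial directions, and we make no claim about the measure of the set of such directions. The upper bounds concern input amplitudes for teams that start at rest, and their tuning depends on $m$. It remains open whether the exponent $r-\frac1{12}$ for fixed parameters is sharp, and whether the condition on $\varepsilon\vartheta$ in Theorem~\ref{thm:tree} can be dropped.

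\end{document}
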